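\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The parabolic limit of the Sinkhorn algorithm]{The parabolic limit of
the Sinkhorn algorithm, Gaussian averages and Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Berman's theorem that the discrete Sinkhorn algorithm
on the torus, with regularization parameter $1/k$, follows a parabolic
Monge--Amp\`ere equation with an error $O(t/k)$ at time $t$. Completing a
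square expresses one step of the algorithm as the Monge--Amp\`ere operator
times a nested Gaussian average, and Jensen's inequality shows that this
average is $1+O(1/k)$. This replaces the two discrete Laplace expansions and
the Legendre duality in the original proof. Without any extra smoothness, the
argument allows grids whose edge length has the optimal order
$(k\log k)^{-1/2}$. It also applies on compact manifolds.
\end{abstract}

\maketitle

\section{Introduction}

The Sinkhorn algorithm \cite{Si} has become a standard way of computing
optimal transport, following \cite{Cu}. Berman \cite{Be} determined what the
algorithm does when the grid is refined and the regularization is removed at
the same time: its iterates trace out the solution of a parabolic
Monge--Amp\`ere equation. The purpose of this paper is to give a simpler proof
of that result, with the same hypotheses and the same error bound.

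\subsection{Background and setup}

\subsubsection{The discretized data}

Let $T^n=\R^n/\Z^n$ be the flat torus with distance function $d$, and set
$c(x,y):=d(x,y)^2/2$. Functions on $T^n$ will be viewed as periodic functions
on $\R^n$. Fix two probability measures
\[
\mu=e^{-f}dx,\qquad \nu=e^{-g}dy .
\]
Given positive integers $k$ and $M=M_k$, let $\Lambda_k:=(M^{-1}\Z/\Z)^n$ be
the grid with edge length $1/M$. Let $p$ and $q$ be the probability vectors on
$\Lambda_k$ proportional to $e^{-f}$ and $e^{-g}$. We write $\mu^{(k)}$ and
$\nu^{(k)}$ for the corresponding measures on $T^n$.

\subsubsection{The iteration}

Let $K$ be the matrix $(e^{-kc(x,y)})_{x,y\in\Lambda_k}$. The Sinkhorn
iteration is
\[
b(m)=q/\big(K^{T}a(m)\big),\qquad a(m+1)=p/\big(Kb(m)\big),
\]
where vectors are divided entry by entry. As in \cite{Be}, we write
$a(m)=pe^{-ku_m^{(k)}}$. For $m\geq1$ the function $u_m^{(k)}$ is extended
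from the grid to $T^n$ by
\[
u_m^{(k)}(x)=k^{-1}\log\sum_{y\in\Lambda_k}e^{-kc(x,y)}b_y(m-1).
\]

\subsubsection{The parabolic equation}

A function $u\in C^2(T^n)$ is called \emph{strictly quasi-convex} if
$I+\nabla^2u>0$. The \emph{parabolic optimal transport equation} is
\begin{equation}\label{eq:pde}
\frac{\partial u_t}{\partial t}=D(u_t),\qquad
D(u)(x):=\log\det\big(I+\nabla^2u(x)\big)-g\big(x+\nabla u(x)\big)+f(x).
\end{equation}

\subsection{The main result on the torus}

The case $M=k$ of the following statement is \cite[Theorem 1.2]{Be}.

\begin{thm}\label{thm:main}
Let $f,g\in C^{2,\alpha}(T^n)$, where $0<\alpha<1$, and let
$u_0\in C^{4,\alpha}(T^n)$ be strictly quasi-convex (for instance $u_0=0$).
Then \eqref{eq:pde} has a unique strictly quasi-convex solution
$u_t\in C^4(T^n)$, $t\geq0$, starting at $u_0$. Moreover, there are constants
$B$ and $C$, depending only on $f$, $g$ and $u_0$, with the following
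property. If $u_0^{(k)}=u_0$ on $\Lambda_k$ and
\begin{equation}\label{eq:grid}
M=k\qquad\text{or}\qquad M\geq B\sqrt{k\log k},
\end{equation}
then, for all positive integers $k$ and $m$,
\begin{equation}\label{eq:main}
\sup_{T^n}\big|u_m^{(k)}-u_{m/k}\big|\leq C\,\frac mk\,k^{-1}.
\end{equation}
In particular, $u_{m_k}^{(k)}\to u_t$ uniformly whenever $m_k/k\to t$.
\end{thm}

The heart of the matter is that one iteration adds $k^{-1}D(u)+O(k^{-2})$ to a
given function $u$. Write the increment at $x$ as $k^{-1}\log\rho(x)$. We
expand the data at the single pair of points $(x,x+\nabla u(x))$ and complete a
square. This gives
\[
\rho(x)=e^{D(u)(x)}\;\E\Big[\frac{1}{\E(e^{-R}\mid\eta)}\Big]\big(1+O(k^{-1})\big).
\]
Here the expectation is over a nearly Gaussian centered vector $(\xi,\eta)$,
and $R(\xi,\eta)$ is the Taylor remainder. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
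\frac1{\E\,e^{-R}}\;\leq\;\E\Big[\frac{1}{\E(e^{-R}\mid\eta)}\Big]\;\leq\;\E\,e^{R}.
\end{equation}
Both bounds are $1+O(k^{-1})$, because the term of order $k^{-1/2}$ in $R$ is
odd. Thus the inner sum in the algorithm never has to be evaluated.

\subsection{Generalizations}

The second alternative in \eqref{eq:grid} costs nothing extra. It improves on
\cite[Section 5.4]{Be}, where grids with $M\geq C_\delta k^{1/2+\delta}$, for
any $\delta>0$, are treated for $C^\infty$ data. The order $\sqrt{k\log k}$
cannot be lowered (Remark \ref{rem:sharp}). The proof also yields the version
on compact manifolds, \cite[Theorem 5.7]{Be}; see Theorem \ref{thm:manifold}.

\subsection{Relation to previous results}

\subsubsection{The original proof}

Like the proof in \cite{Be}, ours combines an estimate for one step, the
monotonicity of the iteration, and bounds on $u_t$ which are uniform in time.
The use of monotonicity is taken from \cite{Be}; compare \cite{Be13} and the
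general principle in \cite{BS}. The simplifications concern the other two
parts.

In \cite{Be} the one-step estimate rests on a discrete Laplace method for
general phases (Lemma 4.2 and Appendix A there). This is applied once to each
half of the iteration (Proposition 4.3). The second phase involves the
Legendre transform of $u$. One therefore also needs the $C^4$-regularity of
the transform and the duality between the two Hessians (Lemma 2.3).
Inequality \eqref{eq:jensen} makes all of this unnecessary, and the only sums
left to evaluate are moments of exact Gaussians. We keep two familiar features
of Laplace's method which appear in \cite{Be}: the cut-off at distance
$k^{-1/2}\log k$ and the cancellation of odd terms.

As for the uniform bounds, the Hessian estimate in \cite[Appendix B]{Be}
imports a differential inequality from \cite{Ki} and adds a further barrier.
We check directly that the classical test function of Pogorelov \cite{Po},
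which also underlies \cite{Ki}, suffices on its own. After that we use the
same three standard tools as \cite{Be}: short-time existence, the Schauder
estimates and the Evans--Krylov estimate. They are stated in the appendix.
Nothing specific to optimal transport is quoted. The static theorem of
\cite{Be} and the convergence of $u_t$ as $t\to\infty$ are neither used nor
reproved here.

\subsubsection{Other work}

Equations of the type \eqref{eq:pde} were studied in \cite{SS,Ki,KSW}. For
continuous marginals on $\R^n$, the limiting evolution of the marginals of the
Sinkhorn iterates is identified in \cite{DKPS}, through a higher order
asymptotic analysis. See \cite{LV} for Laplace expansions along the graph of a
transport map, \cite{Pe} for a formal derivation of \eqref{eq:pde}, and
\cite{WaG} for the limit $k\to\infty$ on a fixed finite set. It is well known
that the Sinkhorn iteration is explicit for Gaussian data (see for example
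\cite{JMPC}). The use of Poisson summation to estimate lattice quadrature is
classical \cite{TW}. We do not know of an earlier use of \eqref{eq:jensen} in
this problem.

\subsection{Organization}

Section \ref{sec:prelim} fixes notation and proves two elementary lemmas.
Theorem \ref{thm:main} is proved in Section \ref{sec:torus}, using the bounds
on $u_t$ established in the appendix. Section \ref{sec:manifold}, which is not
needed for Theorem \ref{thm:main}, treats compact manifolds.

\section{Setup and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the sup-norm and put
\[
s:=k^{-1/2},\qquad \ell:=\log k .
\]
Note that $e^{-\ell^2/C}$ decays faster than any power of $k$. The value of
the positive constant $C$ may change from line to line.

\subsection{The log Sinkhorn operator}

By definition, $u_{m+1}^{(k)}=Su_m^{(k)}$, where
\[
Su(x):=k^{-1}\log\int
\frac{e^{-kc(x,y)}}{\int e^{-k(c(z,y)+u(z))}\mu^{(k)}(dz)}\,\nu^{(k)}(dy).
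\]
Only the values of $u$ on $\Lambda_k$ enter, so we may take $u_0^{(k)}=u_0$ on
all of $T^n$. The operator $S$ preserves order and commutes with the addition
of constants. Hence
\begin{equation}\label{eq:contraction}
\|Su-Sv\|\leq\|u-v\|.
\end{equation}
Given $u$, set
\[
G(z,y):=c(z,y)+u(z)-\min\big(c(\cdot,y)+u\big).
\]
Then $Su=u+k^{-1}\log\rho$, where
\begin{equation}\label{eq:rho}
\rho(x):=\int\frac{e^{-kG(x,y)}}{\int e^{-kG(z,y)}\mu^{(k)}(dz)}\,\nu^{(k)}(dy).
\end{equation}
The minimum is just a normalization and cancels in this quotient.

\begin{lem}\label{lem:convex}
Let $u\in C^2(T^n)$ satisfy $\lambda I\leq I+\nabla^2u\leq\lambda^{-1}I$,
where $0<\lambda\leq1$, and set $F(x):=x+\nabla u(x)$. Then
$|\partial_iu|\leq(1-\lambda)/2$ for all $i$. Moreover, for each $y\in T^n$
there is $x_y\in T^n$ such that, for all $z\in T^n$,
\[
\frac\lambda2\,d(z,x_y)^2\leq G(z,y)\leq\frac1{2\lambda}\,d(z,x_y)^2,
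\qquad
\lambda\,d(z,x_y)\leq d(F(z),y)\leq\frac1\lambda\,d(z,x_y).
\]
\end{lem}

\begin{proof}
Taylor's formula gives
$0=u(x\pm e_i)-u(x)\geq\pm\partial_iu(x)-(1-\lambda)/2$, which is the first
claim. Next, lift $y$ to $\R^n$. The function $\phi(z):=|z-y|^2/2+u(z)$ on
$\R^n$ has gradient $F(z)-y$ and Hessian $I+\nabla^2u$. Let $x_y$ be its
minimum point. By Taylor's formula the four inequalities hold on $\R^n$, with
the Euclidean distance in place of $d$ and $\phi(z)-\phi(x_y)$ in place of
$G(z,y)$. Now minimize each term over the integer translates of $z$.
\end{proof}

\subsection{Gaussian moments on the grid}

For a positive definite matrix $A$, let
\[
\gamma_A(\xi):=(2\pi)^{-n/2}(\det A)^{1/2}e^{-A\xi\cdot\xi/2}.
\]

\begin{lem}\label{lem:gauss}
Given $0<\lambda\leq1$, there is a constant $B$ such that the following holds
when $k$ is large and \eqref{eq:grid} is satisfied. Let $x_0\in T^n$, and let
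$\sigma$ be the measure $k^{n/2}e^f\mu^{(k)}$ written in the coordinate
$\xi=(z-x_0)/s$, where $|\xi|<1/(2s)$. Let $E$ be a subset of this chart which
contains $\{|\xi|\leq\ell\}$. If $\lambda I\leq A\leq\lambda^{-1}I$ and $P$ is
a monomial of degree at most six, then
\begin{equation}\label{eq:gauss}
\int_EP\gamma_A\,d\sigma=\int_{\R^n}P\gamma_A\,d\xi+O(k^{-1}),
\end{equation}
uniformly in $x_0$, $E$, $A$ and $M$. As a consequence, every ball of radius
$s\sqrt{2n}$ has $\mu^{(k)}$-mass at least $k^{-n/2}/C$. The same holds with
$(g,\nu^{(k)})$ in place of $(f,\mu^{(k)})$.
\end{lem}

\begin{proof}
Both $P\gamma_A$ and its Fourier transform are bounded by
$Ce^{-\kappa|\cdot|^2}$, for some $\kappa\in(0,1]$ depending only on
$\lambda$. Take $B:=\kappa^{-1/2}$ and set $\delta:=\sqrt k/M$. For large $k$,
either alternative in \eqref{eq:grid} gives $\kappa/\delta^2\geq\log k$, and
in particular $\delta\leq1$.

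The midpoint rule gives
$M^{-n}\sum_{\Lambda_k}e^{-f}=1+O(M^{-2})=1+O(k^{-1})$. Up to this factor,
$\sigma$ puts mass $\delta^n$ at each point of a translate $\Gamma$ of
$\delta\Z^n$. The points of $\Gamma\setminus E$ contribute
$O(e^{-\kappa\ell^2/2})$ to $\delta^n\sum_\Gamma P\gamma_A$. Finally, by
Poisson summation,
\[
\Big|\delta^n\sum_\Gamma P\gamma_A-\int P\gamma_A\,d\xi\Big|
\leq C\sum_{j\in\Z^n\setminus\{0\}}e^{-\kappa|j|^2/\delta^2}
\leq C\sum_{j\in\Z^n\setminus\{0\}}k^{-|j|^2}=O(k^{-1}).
\]
This proves \eqref{eq:gauss}. It follows that
$\int_E(2n-|\xi|^2)\gamma_I\,d\sigma=n+O(k^{-1})$. The integrand is bounded,
and it is negative when $|\xi|^2>2n$, so the bound on the mass follows.
\end{proof}

\section{Convergence towards the parabolic equation on the torus}\label{sec:torus}

\subsection{One step of the iteration}

\begin{prop}\label{prop:step}
Let $u\in C^4(T^n)$ satisfy $\lambda I\leq I+\nabla^2u\leq\lambda^{-1}I$, and
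assume \eqref{eq:grid} with $B$ as in Lemma \ref{lem:gauss}. Then
\[
\|\log\rho-D(u)\|\leq Ck^{-1}.
\]
The constant $C$ depends only on $n$, $\lambda$ and upper bounds on
$\|\nabla^3u\|$, $\|\nabla^4u\|$ and the $C^2$-norms of $f$ and $g$.
\end{prop}

\begin{proof}
Both $G$ and $D(u)$ are bounded, and $|\log\rho|\leq k\|G\|$. We may therefore
assume that $k$ is large. Fix $x$ and set
\[
\bar y:=x+\nabla u(x),\qquad A:=I+\nabla^2u(x).
\]

\emph{Step 1: Discarding the tails.}
We use Lemma \ref{lem:convex}. Since $kG(\cdot,y)$ is bounded on the ball of
radius $s\sqrt{2n}$ about $x_y$, the denominator in \eqref{eq:rho} is at least
$k^{-n/2}/C$. If $d(y,\bar y)>s\ell$, then $kG(x,y)\geq\lambda^3\ell^2/2$.
Such $y$ thus contribute $O(k^{-1})$ to $\rho(x)$.

If $d(y,\bar y)\leq s\ell$ and $d(z,x)>2s\ell/\lambda$, then
$d(z,x_y)\geq s\ell/\lambda$, and so $kG(z,y)\geq\ell^2/2$. Such $z$ thus make
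up a fraction $O(k^{-1})$ of the denominator. Hence
\begin{equation}\label{eq:tails}
\rho(x)=\tilde\rho\,\big(1+O(k^{-1})\big)+O(k^{-1}),
\end{equation}
where $\tilde\rho$ is obtained by restricting the integrals in \eqref{eq:rho}
to
\begin{equation}\label{eq:region}
y=\bar y+s\eta,\quad|\eta|\leq\ell,\qquad\qquad
z=x+s\xi,\quad|\xi|\leq2\ell/\lambda.
\end{equation}

\emph{Step 2: Completing the square.}
Since $|\partial_iu|\leq(1-\lambda)/2$, all coordinates of $z-y$ have modulus
less than $1/2$ in the region \eqref{eq:region}. Thus $c(z,y)=|z-y|^2/2$
there. Taylor's formula at $(x,\bar y)$ gives
\begin{equation}\label{eq:taylor}
k\big(G(z,y)-G(x,y)\big)+f(z)-g(y)
=\tfrac12A\xi\cdot\xi-\xi\cdot\eta+f(x)-g(\bar y)+R,
\end{equation}
where $R=sP+O\big(s^2(1+|\xi|^4+|\eta|^4)\big)$ and $P$ is the odd polynomial
\[
P(\xi,\eta)=\tfrac16\nabla^3u(x)(\xi,\xi,\xi)+\nabla f(x)\cdot\xi
-\nabla g(\bar y)\cdot\eta .
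\]
As $s\ell^3\to0$, the function $R$ is bounded in the region. Hence
\begin{equation}\label{eq:expR}
e^{\pm R}=1\pm sP+O\big(k^{-1}(1+|\xi|^6+|\eta|^6)\big).
\end{equation}

Let $\sigma(d\xi)$ and $\sigma'(d\eta)$ denote the measures
$k^{n/2}e^f\mu^{(k)}$ and $k^{n/2}e^g\nu^{(k)}$, restricted as in
\eqref{eq:region}. Combining \eqref{eq:taylor} with the identity
\[
e^{\xi\cdot\eta-A\xi\cdot\xi/2}
=\frac{\gamma_A(\xi-A^{-1}\eta)}{\det A\;\gamma_{A^{-1}}(\eta)}
\]
and with $e^{D(u)(x)}=e^{f(x)-g(\bar y)}\det A$, we obtain the exact formula
\begin{equation}\label{eq:exact}
\tilde\rho=e^{D(u)(x)}\int
\frac{\gamma_{A^{-1}}(\eta)\,\sigma'(d\eta)}
{\int e^{-R}\,\gamma_A(\xi-A^{-1}\eta)\,\sigma(d\xi)}.
\end{equation}

\emph{Step 3: Jensen's inequality.}
Set $\zeta:=\xi-A^{-1}\eta$. For each $\eta$ in \eqref{eq:region}, the range
of $\zeta$ contains the ball $|\zeta|\leq\ell$. So Lemma \ref{lem:gauss}, with
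centers $\bar y$ and $x+sA^{-1}\eta$, applies to the two measures
\[
\gamma_{A^{-1}}(\eta)\,\sigma'(d\eta)\qquad\text{and}\qquad
\gamma_A(\zeta)\,\sigma(d\xi).
\]
In particular, both have mass $1+O(k^{-1})$. Normalize them, and regard them
as the law of $\eta$ and the conditional law of $\xi$ given $\eta$. Then
\eqref{eq:exact} becomes
\begin{equation}\label{eq:nested}
\tilde\rho=e^{D(u)(x)}\;\E\Big[\frac1{\E(e^{-R}\mid\eta)}\Big]\big(1+O(k^{-1})\big).
\end{equation}
Jensen's inequality for the convex function $r\mapsto1/r$ gives
\eqref{eq:jensen}. The lower bound comes from the outer expectation and the
upper bound from the inner one.

Now apply \eqref{eq:gauss} first in $\zeta$ and then in $\eta$. Up to
$O(k^{-1})$, the moments of $(\zeta,\eta)$ of degree at most six are those of
the even density $\gamma_A(\zeta)\gamma_{A^{-1}}(\eta)$. Since $P$ is odd in
$(\zeta,\eta)$ and has bounded coefficients,
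\[
\E P=O(k^{-1}),\qquad \E\big(|\xi|^6+|\eta|^6\big)=O(1).
\]
Thus $\E e^{\pm R}=1+O(k^{-1})$ by \eqref{eq:expR}. Together with
\eqref{eq:jensen}, \eqref{eq:nested} and \eqref{eq:tails}, this gives
$\rho(x)=e^{D(u)(x)}(1+O(k^{-1}))$.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{thm:main}}\label{sec:conclusion}

The following bounds are proved in the appendix. A dot denotes the time
derivative.

\begin{prop}\label{prop:pde}
For $f$, $g$ and $u_0$ as in Theorem \ref{thm:main}, equation \eqref{eq:pde}
has a unique strictly quasi-convex solution on $T^n\times[0,\infty)$ starting
at $u_0$. There is $\lambda>0$ such that
$\lambda I\leq I+\nabla^2u_t\leq\lambda^{-1}I$ for all $t$. The derivatives
$\dot u$, $\ddot u$, $\nabla^3u$ and $\nabla^4u$ are continuous and bounded on
$T^n\times[0,\infty)$.
\end{prop}

By Proposition \ref{prop:step} and Taylor's formula in $t$, both $Su_t$ and
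$u_{t+1/k}$ equal $u_t+k^{-1}D(u_t)+O(k^{-2})$, uniformly in $t\geq0$. Hence
\eqref{eq:contraction} gives
\[
\|u_{m+1}^{(k)}-u_{(m+1)/k}\|
\leq\|Su_m^{(k)}-Su_{m/k}\|+Ck^{-2}
\leq\|u_m^{(k)}-u_{m/k}\|+Ck^{-2}.
\]
Summing over $m$ proves \eqref{eq:main}. The last assertion of the theorem
follows because $\dot u$ is bounded. \qed

\begin{rem}\label{rem:sharp}
To see that the order $\sqrt{k\log k}$ is needed, take $n=1$ and $f=g=u_0=0$.
Then $u_t=0$, while $u_1^{(k)}=k^{-1}\log(\theta/\theta(0))$, where
$\theta(x):=\sum_{y\in\Lambda_k}e^{-kc(x,y)}$. So \eqref{eq:main} with $m=1$
requires $\theta/\theta(0)=1+O(k^{-1})$. The ratio of the Fourier coefficients
of $\theta$ at the frequencies $M$ and $0$ is $e^{-2\pi^2M^2/k}+O(e^{-k/8})$.
This ratio must be $O(k^{-1})$, which forces $2\pi^2M^2\geq k\log k-O(k)$.
\end{rem}

\section{Convergence on compact manifolds}\label{sec:manifold}

\subsection{The setting}

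We recall the framework of \cite[Section 5]{Be}. Let $X$ and $Y$ be closed
$n$-manifolds with auxiliary Riemannian distances. Let $\mu$ and $\nu$ be
smooth positive probability densities on them, written locally as $e^{-f}dx$
and $e^{-g}dy$. The cost $c\colon X\times Y\to(-\infty,\infty]$ is lower
semicontinuous and is smooth outside a closed singular set. Outside that set,
$y\mapsto\partial_xc(x,y)$ is injective and $\partial_x\partial_yc$ is
invertible.

Define $S$, $G$ and $\rho$ as in Section \ref{sec:prelim}. A function
$u\in C^\infty(X)$ is a \emph{potential} if the zero set of $G$ avoids the
singular set and is the graph of a diffeomorphism $F\colon X\to Y$. In that
case we set $D(u):=\log(F^*\nu/\mu)$.

Probability measures $\mu^{(k)}$ have the \emph{local density property} if
there are an integer $r$ and coordinates $z$ centered at each point of $X$
such that
\begin{equation}\label{eq:density}
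k^{n/2}\int_{\{\max|z_i|\leq s\ell\}}H(z/s)\,(\mu^{(k)}-\mu)(dz)=O(k^{-1}).
\end{equation}
Here $H$ is any function, possibly depending on $k$, whose derivatives of
order at most $r$ are bounded by $C_1e^{-|\xi|^2/C_1}$ for
$\max|\xi_i|\leq2\ell$. This is \cite[Definition 5.6]{Be}, read with the
uniformity with which it is used there: the charts are uniformly smooth, $C_1$
is arbitrary, and the error depends on $H$ only through $C_1$.

\subsection{The convergence theorem}

\begin{thm}\label{thm:manifold}
Assume that $\mu^{(k)}$ and $\nu^{(k)}$ have the local density property. Let
$u\in C^2(X\times[0,T])$ solve $\dot u_t=D(u_t)$, with every $u_t$ a
potential. Then $\|S^mu_0-u_{m/k}\|\leq Cmk^{-2}$ for all large $k$ and all
$m\leq kT$.
\end{thm}

The finitely many remaining pairs $(k,m)$ can be absorbed into $C$ if the
corresponding iterates are bounded. This is automatic when $c$ is bounded.

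\begin{proof}
The relation $\partial_xc(x,F(x))+\partial u(x)=0$ determines $F(x)$ as a
smooth function of $(x,\partial u(x))$. Differentiating it gives
\[
A:=\partial_x^2c(x,F(x))+\partial^2u(x)
=-\partial_x\partial_yc(x,F(x))\,\partial F(x).
\]
So $A$ is invertible. It is also the Hessian of $G(\cdot,F(x))$ at a minimum
point, and hence $A>0$. The equation is thus parabolic along $u$, with a
smooth nonlinearity and smooth initial data. By linear theory ($L^p$-estimates
for difference quotients, followed by Schauder estimates \cite{Li}), $u$ is
smooth on $X\times[0,T]$. All bounds below are therefore uniform in $t$, by
compactness. In view of Section \ref{sec:conclusion}, it is enough to check
the three inputs in the proof of Proposition \ref{prop:step}.

\emph{Step 1: The bounds in Lemma \ref{lem:convex}.}
Set $x_y:=F^{-1}(y)$. The map $F$ is bi-Lipschitz. Since $A>0$, the function
$G(z,y)$ is comparable to $d(z,x_y)^2$ near the graph of $F$. The lower bound
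extends to $X\times Y$, because $G$ is lower semicontinuous in $(z,y,t)$ and
positive off the graph. The upper bound was only used near the graph.

\emph{Step 2: The expansion \eqref{eq:taylor}.}
Given $x$, set $\bar y:=F(x)$. Change coordinates linearly near $\bar y$ so
that $-\partial_x\partial_yc(x,\bar y)=I$. Then
$e^{D(u)(x)}=e^{f(x)-g(\bar y)}\det A$. The function
$(z,y)\mapsto G(z,y)-G(x,y)$ is smooth near $(x,\bar y)$, vanishes for $z=x$,
and has a critical point at $(x,\bar y)$. Hence \eqref{eq:taylor} holds. The
cubic part of $P$ may now involve $\eta$, but $P$ is still odd.

\emph{Step 3: The moment formula \eqref{eq:gauss}.}
Apply \eqref{eq:density} at $x_0$ to $H=e^fP\gamma_A$, where $P$ is a
monomial. This is allowed, since a uniformly smooth change of centered
coordinates preserves bounds of the required form. The measure $k^{n/2}e^f\mu$
is Lebesgue measure in $\xi$. Both $E$ and the domain in \eqref{eq:density}
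contain a ball $|\xi|\leq\ell/C$, and the region outside this ball contributes
$O(k^{n/2}e^{-\ell^2/C})$. This proves \eqref{eq:gauss}, and with it the bound
on the mass in Lemma \ref{lem:gauss}.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:pde} (uniform bounds on the solution)}

\subsection{Standard parabolic theory}

For $0<\beta<1$ and an interval $J$, let $\cC^\beta(J)$ and
$\cC^{2+\beta}(J)$ denote the parabolic H\"older spaces $C^{\beta,\beta/2}$
and $C^{2+\beta,1+\beta/2}$ on $T^n\times J$. Let $J=[t_0,t_1]$ and
$J'=[t_0+\tau,t_1]$, where $\tau>0$. We use the following three results. The
constants depend on $J$ and $J'$ only through their lengths.

\begin{itemize}
\item[(P1)] \emph{Short-time existence} (\cite[Theorem 1.2]{Hu}; compare
\cite[Theorem 8.5.4]{Lu}). Let $v_0\in C^{2,\beta}(T^n)$. Suppose that
$\Phi(x,p,r)$ is of class $C^2$, with $\partial\Phi/\partial r>0$, near the
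range of $(x,\nabla v_0,\nabla^2v_0)$. Then $\dot v=\Phi(x,\nabla v,\nabla^2v)$
has a solution in $\cC^{2+\beta}([0,\tau])$ starting at $v_0$, for some
$\tau>0$.

\item[(P2)] \emph{Schauder estimates} (\cite[Chapter IV]{Li}). Let
$\cL=\partial_t-a^{ij}\partial_i\partial_j+b^i\partial_i$ be uniformly
parabolic, with coefficients in $\cC^\beta(J)$. Then every
$v\in\cC^{2+\beta}(J)$ satisfies
\begin{align*}
\|v\|_{\cC^{2+\beta}(J)}&\leq C\big(\|\cL v\|_{\cC^\beta(J)}
+\|v_{t_0}\|_{C^{2,\beta}}\big),\\
\|v\|_{\cC^{2+\beta}(J')}&\leq C\big(\|\cL v\|_{\cC^\beta(J)}+\sup|v|\big).
\end{align*}
Here $C$ depends on $\cL$ only through the ellipticity constant and the norms
of the coefficients.

\item[(P3)] \emph{The Evans--Krylov estimate} (\cite{Kr}; for H\"older right
hand sides see \cite{WaL}). Let $\Phi$ be a concave and uniformly elliptic
function on the symmetric matrices, and let $\beta>0$ be small enough,
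depending on $\Phi$. Then every classical solution of
$\dot v=\Phi(\nabla^2v)+\psi$ on $T^n\times J$ satisfies
\[
\|v\|_{\cC^{2+\beta}(J')}\leq C\big(1+\|\psi\|_{\cC^\beta(J)}+\sup|v|\big),
\]
with $C$ independent of $v$ and $\psi$.
\end{itemize}

The difference of two strictly quasi-convex solutions of \eqref{eq:pde} solves
a linear parabolic equation, so uniqueness follows from the maximum principle.
By (P1) there is a strictly quasi-convex solution $u$ on a maximal interval
$[0,t_{\max})$, of class $\cC^{2+\alpha}$ on compact subintervals. Apply the
first estimate in (P2) to spatial difference quotients of $u$, and then to
those of $\nabla u$. Since $f,g\in C^{2,\alpha}$ and $u_0\in C^{4,\alpha}$,
this shows that $\nabla u$ and $\nabla^2u$ belong to $\cC^{2+\alpha}([0,t])$
for every $t<t_{\max}$.

We may therefore differentiate \eqref{eq:pde}. Let $W=(w_{ij}):=I+\nabla^2u$,
with inverse $(w^{ij})$, and set
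\[
\cL:=\partial_t-w^{ij}\partial_i\partial_j+g_i\partial_i .
\]
Subscripts on $u$, $f$ and $g$ now denote spatial derivatives, and those of
$g$ are evaluated at $x+\nabla u$. For a unit vector $e$ write
$w_{ee}:=We\cdot e$. Then
\begin{align}
\cL\dot u&=0,\qquad\cL u_i=f_i-g_i,\label{eq:first}\\
\cL w_{ee}&=-\tr\big((W^{-1}\partial_eW)^2\big)-\nabla^2g(We,We)+f_{ee}.
\label{eq:second}
\end{align}

\subsection{The Hessian estimate}

\begin{lem}\label{lem:hessian}
On $T^n\times[0,t_{\max})$ the functions $\dot u$ and $\nabla u$ are bounded,
and $\lambda I\leq W\leq\lambda^{-1}I$ for some $\lambda>0$.
\end{lem}

\begin{proof}
The maximum principle gives $|\dot u|\leq\|D(u_0)\|$, and Lemma
\ref{lem:convex} gives $|\nabla u|\leq\sqrt n/2$. By \eqref{eq:pde}, $\det W$
then has a positive lower bound. So it is enough to bound $W$ from above.

Let $C_0$ bound the norms of the first and second derivatives of $f$ and $g$.
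By \eqref{eq:first},
\[
\cL\big(\tfrac12|\nabla u|^2\big)
=\nabla u\cdot(\nabla f-\nabla g)-\tr\big(W^{-1}(W-I)^2\big)
\leq C_1-\tr W-\tr W^{-1},
\]
where $C_1:=\sqrt n\,C_0+2n$. Fix $t_1<t_{\max}$ and maximize
\[
Q(x,t,e):=\log w_{ee}+\tfrac12(C_0+1)|\nabla u|^2
\]
over $T^n\times[0,t_1]\times S^{n-1}$. A maximum at $t=0$ is controlled by
$u_0$, so suppose that it is attained at $t>0$. At that point $e$ is an
eigenvector of $W$ for the largest eigenvalue. Choose an orthonormal
eigenbasis $e_1=e,e_2,\dots,e_n$, with eigenvalues $\omega_1,\dots,\omega_n$.
By \eqref{eq:second},
\[
\cL\log w_{11}\leq
-\sum_{i,j}\frac{u_{1ij}^2}{\omega_1\omega_i\omega_j}
+\sum_i\frac{u_{11i}^2}{\omega_1^2\omega_i}
+C_0(\omega_1+\omega_1^{-1})
\leq C_0(\omega_1+\omega_1^{-1}),
\]
since the terms with $j=1$ cancel the second sum. At the maximum point we thus
have
\[
0\leq\cL Q\leq C_0(\omega_1+\omega_1^{-1})
+(C_0+1)(C_1-\omega_1-\omega_1^{-1}).
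\]
Hence $\omega_1\leq(C_0+1)C_1$. This bounds $Q$, and therefore $W$,
independently of $t_1$.
\end{proof}

\subsection{Conclusion of the proof}

The function
\[
\Phi(r):=\min\big\{\tr\big(H(I+r)\big)-\log\det H-n:\
\lambda I\leq H\leq\lambda^{-1}I\big\}
\]
is concave and uniformly elliptic. By Lemma \ref{lem:hessian} we have
$\Phi(\nabla^2u)=\log\det W$, the minimum being attained at $H=W^{-1}$. Thus
$\dot u=\Phi(\nabla^2u)+\psi$, where $\psi:=f-g(x+\nabla u)$.

The function $\psi$ is uniformly Lipschitz in $x$. It is also uniformly
H\"older continuous in $t$ with exponent $1/2$. This follows from Lemma
\ref{lem:hessian} and the inequality $\|\nabla v\|^2\leq C\|v\|\|\nabla^2v\|$,
applied to $v=u(\cdot,t)-u(\cdot,t')$.

Fix $\tau>0$ with $4\tau<t_{\max}$, fix a small $\beta\leq\alpha$, and let
$4\tau\leq t<t_{\max}$. The function $u-u(0,t)$ is bounded on
$T^n\times[t-4\tau,t]$, independently of $t$. We now obtain three bounds in
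turn, all independent of $t$.
\begin{enumerate}
\item By (P3), $u-u(0,t)$ is bounded in $\cC^{2+\beta}([t-3\tau,t])$. This
bounds the coefficients of $\cL$ and the functions $f_i-g_i$ in $\cC^\beta$.
\item By (P2) and \eqref{eq:first}, $\nabla u$ is bounded in
$\cC^{2+\beta}([t-2\tau,t])$. This bounds the right hand side of
\eqref{eq:second} in $\cC^\beta$.
\item By (P2) and \eqref{eq:second}, $\nabla^2u$ is bounded in
$\cC^{2+\beta}([t-\tau,t])$.
\end{enumerate}
Together with the regularity on $[0,4\tau]$, this shows that $\nabla^3u$,
$\nabla^4u$, $\nabla\dot u$ and $\nabla^2\dot u$ are bounded on
$T^n\times[0,t_{\max})$. So is $\ddot u$, because $\cL\dot u=0$.

If $t_{\max}$ were finite, these bounds and Lemma \ref{lem:hessian} would
extend $u$ to a strictly quasi-convex solution in
$\cC^{2+\alpha}([0,t_{\max}])$. Then (P1) would continue it past $t_{\max}$, a
contradiction. Hence $t_{\max}=\infty$. \qed

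\end{document}
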